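# Simulated Annealing via Dirichlet Eigenvalues: The Freezing Schedules with Bounded Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing on a finite set, and on a compact connected manifold with a smooth, possibly degenerate, energy of positive critical depth. The inverse temperature may be any non-decreasing $C^1$ function tending to infinity. We give a necessary and sufficient condition, in terms of finitely many Dirichlet eigenvalues, for the density of the process with respect to the current Gibbs measure to stay bounded. The one proviso is that the wells around the global minima keep Gibbs masses bounded away from zero. This is automatic on a finite set, for a Morse function, and when the set of global minima is connected. We also characterize uniform convergence of the density to 1.

## 0. Introduction

Simulated annealing searches for the minima of an energy $U$ by running a Markov process whose generator at time $t$ is reversible for the Gibbs measure at inverse temperature $\beta(t)$, while $\beta(t)\to\infty$. A strong way of saying that the process keeps up with the cooling is that its density $f_t$ with respect to this measure stays bounded. Holley and Stroock [11] derived such a bound from a Sobolev inequality. Our purpose is to replace their hypothesis by one which is necessary as well as sufficient.

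There is a large literature on weaker notions of success. Hajek [7] found the exact condition for a finite chain to converge to the ground states. Holley, Kusuoka and Stroock [10] found the critical coefficient of $\log t$ on compact manifolds. Estimates in $L^2$ and in entropy, which do not control $f_t$ pointwise, appear in [5, 8, 15, 17]. Closest to our subject are Concordet's density estimates [3] and, on finite sets, the asymptotics of the law due to Chiang and Chow [2] and Catoni [1]. Catoni's analysis reaches the critical logarithmic schedules, and the fact that the additive constant in such a schedule matters is due to him. Two-sided comparison with a reference measure is also the "stability" of [16]. We know of no earlier characterization of the schedules with bounded density, and for diffusions of no determination of the threshold beyond its leading term.

Throughout, $\min U=0$ and $M\equiv\max U>0$. Given a probability measure $\mu_0$ on the state space $\mathbf E$, set
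$$\nu_\beta=e^{-\beta U}\mu_0,\qquad Z_\beta=\nu_\beta(\mathbf E),\qquad \mu_\beta=\nu_\beta/Z_\beta .$$
We work in two settings. In the first, which is that of [11], $\mathbf E$ is finite, $\mu_0$ charges every point, $\alpha$ is a non-negative, symmetric, irreducible matrix, and
$$L_\beta\phi(x)=\sum_y\frac{\alpha(x,y)}{\mu_0(x)}e^{-\beta(U(y)-U(x))^+}(\phi(y)-\phi(x)).\tag{0.1}$$
Here a path is a sequence of steps along which $\alpha>0$. In the second, $\mathbf E$ is a compact connected Riemannian manifold without boundary, $\mu_0$ is normalized volume, $U$ is smooth, and
$$L_\beta=\Delta-\beta\nabla U\cdot\nabla .\tag{0.2}$$
In both, write $D_\beta(\phi,\psi)=-\int\phi L_\beta\psi\,d\nu_\beta$ for the Dirichlet form and $\gamma(\beta)$ for the spectral gap.

A *schedule* is a non-decreasing $C^1$ function $\beta:[0,\infty)\to[0,\infty)$ tending to infinity. A time used as a subscript on $L,D,\nu,\mu$ or $Z$ stands for the value of $\beta$ at that time. Let $p_t$ be the law at time $t$ of the process generated by $L_t$, with any initial law, and put $f_t=dp_t/d\mu_t$. For $t>0$ this function is continuous and strictly positive.

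The main theorem of [11], Theorem (1.10) there, bounds $\|f_t\|_\infty$ when $\beta'(t)\le B/(1+t)$ and, for some $p>2$,
$$\Big\|\phi-\int\phi\,d\mu_t\Big\|_{L^p(\mu_t)}^2\le A(1+t)\,D_t(\phi,\phi)/Z_t .\tag{0.3}$$
On a finite set this allows $\beta(t)=\log(1+t)/(m+\varepsilon)$ for $\varepsilon>0$, where $\gamma(\beta)\asymp e^{-m\beta}$.

To state our result we need some geometry. If $U(x)>0$, the *depth* of $x$ is the infimum of $\max U-U(x)$ over paths from $x$ to a point of lower energy. The *critical depth* $d$ is the supremum of the depths. On a finite set $d\le m$. **On a manifold we assume that $d>0$.**

On a finite set we call every point a *well*. On a manifold a well is a component $V$ of a set $\{U<u+d\}$ such that $\min_VU=u$. The *level* of a well is $u(V)=\min_VU$. Wells of level 0 are *ground wells*, and the others are *traps*. There are finitely many wells, they are disjoint, and at least one is a trap (cf. Lemma (3.1)).

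Let $0=u_0<u_1<\dots<u_k$ be the levels. Choose any $a_j\in(u_{j-1},u_j)$, regular values of $U$ in the manifold case, and define
$$\lambda_j(\beta)=\inf\Big\{D_\beta(\phi,\phi):\ \int\phi^2d\nu_\beta=1,\ \phi=0\text{ on }\{U\le a_j\}\Big\},\tag{0.4}$$
$$\Lambda(\beta)=\min_{1\le j\le k}\lambda_j(\beta)/u_j .\tag{0.5}$$

**(0.6) Theorem.** *In either setting, let $\beta$ be a schedule, and consider the inequality*
$$\beta(t)-\beta(s)\le c+\theta\int_s^t\Lambda(\beta(r))\,dr .\tag{0.7}$$

a) *Suppose that $\inf_\beta\mu_\beta(V)>0$ for every ground well $V$. Then the following are equivalent:*

 i) $\sup_{t\ge1}\|f_t\|_\infty<\infty$;

 ii) $\sup_{t\ge1}\|\log f_t\|_\infty<\infty$;

 iii) *there are $\theta\in(0,1)$ and $c\in[0,\infty)$ such that (0.7) holds for all $0\le s\le t$.*

b) *With no hypothesis on the ground wells, $\|f_t-1\|_\infty\to0$ if and only if both of the following hold:*

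 iv) *for every $\theta>0$, (0.7) holds with $c=\theta$ for all sufficiently large $s$ and all $t\ge s$;*

 v) $p_t(V)/\mu_t(V)\to1$ *for every ground well $V$.*

*If there is only one ground well, then iv) implies v).*

The hypothesis in a) holds when $\mathbf E$ is finite, when there is one ground well, and (by Laplace's method) when the global minima are non-degenerate. It cannot simply be dropped; see Remark (3.11).

A caricature explains (0.7). The Gibbs mass of a trap at level $u$ decays at rate $u\beta'$, and the process leaves the trap at some rate $\lambda$. So the density there should roughly obey $f'=u\beta'f-\lambda(f-1)$. If $1\le f\le K$, integrating $(\log f)'$ gives (0.7) with $\Lambda=\lambda/u$ and $\theta=1-1/K$. In stability theory a condition of this shape says that a Bohl exponent is negative [4].

Neither iii) nor iv) is affected when $\Lambda$ is replaced by an asymptotically equivalent function. The following consequence is immediate.

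**(0.8) Corollary.** *Under the hypothesis of a), suppose that $\beta'(t)/\Lambda(\beta(t))\to\theta_\infty$. Then $f_t$ stays bounded if and only if $\theta_\infty<1$. If there is one ground well, $f_t\to1$ uniformly if and only if $\theta_\infty=0$.*

The hypotheses of [11] fall under the case $\theta_\infty=0$. Indeed, (0.3) and Hölder's inequality give, for large $t$,
$$\lambda_j(\beta(t))\ge\frac{\mu_t(U>a_1)^{2/p-1}}{4A(1+t)} .$$
Moreover $\lambda_j(\beta)\ge\gamma(\beta)\mu_\beta(U\le a_1)$. So iii) already holds if (0.3) is assumed only for $p=2$, provided that $ABu_k<1$. Unlike those of [11], however, our bounds are not explicit, and we claim no uniformity in $\mathbf E$.

In Sect. 1 we give the part of the argument common to both settings. In Sect. 2 we treat finite sets and compute $\Lambda$. In Sect. 3 we treat manifolds. We find there, for example, that for a Morse function with one global minimum and one trap, the schedule $d^{-1}\log(ct\log t)$ has bounded density exactly when $c$ is below a constant given by the Eyring–Kramers formula.

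## 1. General Results

We begin with two facts about Dirichlet forms. The first is Picone's inequality.

**(1.1) Lemma.** i) *If $f\ge\underline f>0$, then*
$$D_\beta(f,\psi^2/f)\le D_\beta(\psi,\psi)-\underline f^2D_\beta(\psi/f,\psi/f).$$

ii) *Let $j$ attain the minimum in (0.5), and let $\phi\ge0$ attain the infimum in (0.4). If $l>j$ and $H=\max_{\{U\le a_l\}}\phi$, then, in $L^2(\nu_\beta)$,*
$$\|\phi\,1_{\{U>a_l\}}\|\le\frac{u_l}{u_l-u_j}\,\|(\phi\wedge H)1_{\{U>a_l\}}\| .$$

*Proof.* For i), use $|\nabla\psi|^2-\nabla f\cdot\nabla(\psi^2/f)=f^2|\nabla(\psi/f)|^2$. In the discrete version of this identity, $f(x)f(y)$ replaces $f^2$.

For ii), put $w=(\phi-H)^+$ and $z=(\phi\wedge H)1_{\{U>a_l\}}$. Then
$$\lambda_l\|w\|^2\le D_\beta(w,w)\le D_\beta(\phi,w)\le\lambda_j(\|w\|^2+\|w\|\,\|z\|),$$
and $\lambda_l\ge\lambda_ju_l/u_j$. Hence $\|w\|\le u_j\|z\|/(u_l-u_j)$. Q.E.D.

Let $Y_r$, with $r$ *decreasing* from $t$, be the Markov process which has generator $L_r$ at time $r$. Write $\mathbb P_{t,x}$ for its law when $Y_t=x$, and $Q_{t,s}(x,\cdot)$ for the law of $Y_s$. Then $v(r)=Q_{r,s}\phi$ solves $\partial_rv=L_rv$. Since $\nu_r$ decreases with $r$,
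$$\int Q_{t,s}\phi\,d\nu_t\le\int\phi\,d\nu_s,\qquad\phi\ge0 .\tag{1.2}$$
As in [11, Lemma (1.6)], with $\langle U\rangle_t=\int U\,d\mu_t$,
$$\partial_tf_t=L_tf_t+\beta'(t)(U-\langle U\rangle_t)f_t .\tag{1.3}$$
The Feynman–Kac formula, used in this way in statistical mechanics [12], gives
$$f_t(x)=\frac{Z_t}{Z_s}\,\mathbb E_{t,x}\big[e^Rf_s(Y_s)\big],\qquad R\equiv\int_s^tU(Y_r)\beta'(r)\,dr .\tag{1.4}$$

Fix $\ell>0$. A *window at $b$* is an interval $[s,t]$ carrying a non-decreasing $C^1$ function $\beta$ with values in $[b,b+\ell]$. The symbol $o(1)$ refers to $b\to\infty$. It is uniform over windows and starting points, with $\ell$ and any auxiliary parameters held fixed.

Put $\mu_\beta^V=\mu_\beta(\cdot\,|V)$. Clearly $\nu_b(V)=e^{-(u(V)+o(1))b}$. Hence $U\to u(V)$ in $\mu_b^V$-probability, and for $\beta\in[b,b+\ell]$,
$$\nu_\beta(V)=(1+o(1))e^{-u(V)(\beta-b)}\nu_b(V),\qquad\|\mu^V_\beta-\mu^V_b\|_{\rm var}=o(1).\tag{1.5}$$
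Write $V^\eta=V\cap\{U\le u(V)+\eta\}$. For the rest of this section we make three assumptions, which are verified in Sects. 2 and 3.

**(1.6) Assumption.** For each $\eta>0$, $Q_{t,s}(x,\{U>U(x)+\eta\})=o(1)$.

**(1.7) Assumption.** There are $\eta_0>0$ and $\tau=\tau(b)\ge0$, with $\tau\sup_{[b,b+\ell]}\Lambda=o(1)$, having the following property. If $t-s=\tau$, then $Q_{t,s}(x,\cdot)$ is within $o(1)$ in variation of a convex combination of the $\mu_b^V$. If also $x\in V^{\eta_0}$, it is within $o(1)$ of $\mu_b^V$ itself.

**(1.8) Assumption.** For large $b$ there are $j$ and a Lipschitz function $\psi\not\equiv0$, vanishing on $\{U\le a_j\}$, such that uniformly for $\beta\in[b,b+\ell]$,
$$\int|U-u_j|\psi^2d\nu_\beta=o(1)\int\psi^2d\nu_\beta,\qquad D_\beta(\psi,\psi)\le(1+o(1))u_j\Lambda(\beta)\int\psi^2d\nu_\beta .$$

By the Markov property, the statement about convex combinations in (1.7) holds whenever $t-s\ge\tau$.

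Number the wells so that $\nu_b(V_1)\ge\dots\ge\nu_b(V_N)$. For large $b$ their levels $u(i)$ are then non-decreasing, and the ground wells are $V_1,\dots,V_g$. Fix a small $\eta\le\eta_0\wedge\ell^{-1}$ and put $C_i=V_i^\eta$. This ordering by mass lets us turn an $L^2$ estimate into a pointwise one at a cost of only $\sqrt{3N}$.

**(1.9) Lemma.** *If $i>g$ and $x\in C_i$, then*
$$\mathbb P_{t,x}(Y_s\notin C_1\cup\dots\cup C_{i-1})\le\sqrt{3N}\exp\Big(-u(i)\int_s^t\Lambda(\beta(r))\,dr\Big)+o(1).$$

*Proof.* If $t-s\le2\tau$, the right side exceeds 1. Otherwise put $t'=t-\tau$, $u=u(i)=u_j$ and $F=V_i\cup\dots\cup V_N$. By (1.7) and (1.5), the left side is at most
$$\int Q_{t',s}(y,F)\,\mu^{V_i}_{t'}(dy)+o(1).$$

Choose $a\in[a_j\vee(u-\eta),u)$, a regular value in the manifold case. Since $U\ge u$ on $F$, the strong Markov property and (1.6) show that paths which touch $\{U\le a\}$ contribute $o(1)$. Let $v(r,y)$ be the $\mathbb P_{r,y}$-probability that $Y_s\in F$ without touching that set. Then $v$ solves $\partial_rv=L_rv$ on $\{U>a\}$ and vanishes elsewhere. So
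$$\frac d{dr}\int v^2d\nu_r=-2D_r(v,v)-\beta'\int Uv^2d\nu_r\le-\big(2u\Lambda+(u-\eta)\beta'\big)\int v^2d\nu_r .$$
Also $\nu_s(F)\le Ne^{-u(\beta(s)-b)}\nu_b(V_i)$. Using (1.5), we conclude that
$$\Big(\int v(t')\,d\mu^{V_i}_{t'}\Big)^2\le\frac{\int v(t')^2d\nu_{t'}}{\nu_{t'}(V_i)}\le(1+o(1))Ne^{\eta\ell}\exp\Big(-2u\int_s^{t'}\Lambda\Big).$$
Finally, $e^{\eta\ell}<3$ and $\int_{t'}^t\Lambda=o(1)$. Q.E.D.

In the next two lemmas the windows are pieces of a schedule which satisfies (0.7), with $0<\theta<1$, for all large $s\le t$.

**(1.10) Lemma.** *Let $1<q<1/\theta$. There are constants $K=K(q,\theta,c,M,N)$ and $K'=K'(M,N)$, independent of $\ell$, such that*
$$\mathbb E_{t,x}[e^{qR}]\le K+o(1),\qquad\mathbb E_{t,x}[R]\le K'(c+\theta)+o(1).$$

*Proof.* Let $T_i$ be the first time, going down from $t$, at which $Y$ is in $C_1\cup\dots\cup C_i$, or $s$ if there is none. Thus $t\ge T_N\ge\dots\ge T_1\ge s$. For $i>g$ put $\xi_i=\beta(T_i)-\beta(T_{i-1})$.

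By (1.7), $t-T_N\le\tau$ with probability $1-o(1)$, and then $\beta(t)-\beta(T_N)\le c+o(1)$ by (0.7). By (1.6) and the strong Markov property, for each fixed $r$ and $i$,
$$\mathbb P_{t,x}\big(s\le r<T_i,\ U(Y_r)>u(i)+2\eta\big)=o(1).$$
Integrating against $\beta'(r)\,dr$, we get
$$R\le Mc+2\eta\ell+\sum_{i>g}u(i)\xi_i+\epsilon,\qquad\text{where }\epsilon\ge0\text{ and }\mathbb E_{t,x}[\epsilon]=o(1).$$

If $\xi_i>z\ge0$, then $Y_{T_i}\in C_i$, and $Y$ is outside $C_1\cup\dots\cup C_{i-1}$ at the latest time $s'$ with $\beta(s')=\beta(T_i)-z$. By (0.7), $\int_{s'}^{T_i}\Lambda\ge(z-c)/\theta$. Thus Lemma (1.9) gives, conditionally on the path between $t$ and $T_i$,
$$\mathbb P(\xi_i>z)\le\sqrt{3N}\,e^{-u(i)(z-c)/\theta}+o(1).$$
Since $\xi_i\le\ell$, the conditional expectations of $e^{qu(i)\xi_i}$ and of $u(i)\xi_i$ are at most
$$1+\frac{q\sqrt{3N}\,e^{Mc/\theta}}{1/\theta-q}+o(1)\qquad\text{and}\qquad Mc+\sqrt{3N}\,\theta+o(1),$$
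respectively. Now condition successively, use $R\le M\ell$ to discard $\epsilon$, and recall that $\eta$ is arbitrarily small. Q.E.D.

**(1.11) Lemma.** *Suppose that $\beta(s)=b$, $\beta(t)=b+\ell$ and $\ell>c$. Then $Q_{t,s}(x,\cdot)$ is within $o(1)$ of a convex combination $\sum w_i\mu_b^{V_i}$ in which*
$$\sum_{i>g}w_i\le\mathbb P_{t,x}(R\ge u_1\ell/2)+o(1).$$

*Proof.* By (0.7), $t-s\ge\tau$ for large $b$, so (1.7) applies. By (1.6), for each $r$,
$$\mathbb P_{t,x}\big(U(Y_r)\le\tfrac34u_1,\ U(Y_s)\ge u_1\big)=o(1).$$
Integration against $\beta'(r)\,dr$ shows that, outside an event of probability $o(1)$, $U(Y_s)\ge u_1$ implies $R\ge u_1\ell/2$. Q.E.D.

The converse direction rests on (1.8) alone.

**(1.12) Lemma.** *Suppose that $0<\underline f\le f_t\le\omega\underline f$ for all large $t$, and let $\varepsilon>0$. Then (0.7) holds for all large $s\le t$ with*
$$\theta=1-\omega^{-2}+\varepsilon,\qquad c=u_1^{-1}\log\omega+\varepsilon .$$

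*Proof.* On a window at $b$, take $j$ and $\psi$ from (1.8). Let $\rho_r$ be the probability measure proportional to $\psi^2\nu_r$, and put $J(r)=\int\log f_r\,d\rho_r$. By (1.3),
$$J'=-\frac{D_r(f_r,\psi^2/f_r)}{\int\psi^2d\nu_r}+\beta'\Big(\int U\,d\rho_r-\langle U\rangle_r-{\rm Cov}_{\rho_r}(U,\log f_r)\Big).$$
The coefficient of $\beta'$ is $u_j+o(1)$. Since $\psi/f_r$ vanishes on $\{U\le a_j\}$,
$$\underline f^2D_r(\psi/f_r,\psi/f_r)\ge\omega^{-2}u_j\Lambda\int\psi^2d\nu_r .$$
Hence, by Lemma (1.1) i) and (1.8),
$$J'\ge(u_j+o(1))\beta'-(1-\omega^{-2}+o(1))u_j\Lambda .$$
As $J(t)-J(s)\le\log\omega$, this gives (0.7) on windows, with $c'=u_1^{-1}\log\omega+o(1)$ and $\theta'=1-\omega^{-2}+o(1)$.

An arbitrary late interval is the union of at most $1+(\beta(t)-\beta(s))/\ell$ windows. Adding the inequalities yields
$$(1-c'/\ell)(\beta(t)-\beta(s))\le c'+\theta'\int_s^t\Lambda .$$
Now take $\ell$ large. Q.E.D.

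**(1.13) Theorem.** *Under (1.6)–(1.8), part b) of Theorem (0.6) holds, and in part a), ii) implies iii) and iii) implies i).*

*Proof.* Lemma (1.12) shows that ii) implies iii), since early times are covered by enlarging $c$. Letting $\omega\downarrow1$, it also shows that uniform convergence implies iv). That uniform convergence implies v) is obvious.

Next assume iii), and suppose that $p_t(V)/\mu_t(V)\le A$ for all $t\ge1$ and all ground wells. The latter holds under the hypothesis of a), and also under v). Take $s,t$ as in Lemma (1.11). Since $\int f_s\,d\mu_b^V\le A$ for ground wells, Lemmas (1.10) and (1.11) give, for any $H>0$,
$$\mathbb P_{t,x}(f_s(Y_s)>H)\le A/H+Ke^{-u_1\ell/2}+o(1).$$
By (1.4) and Hölder's inequality,
$$f_t(x)\le(K+1)^{1/q}\Big(H+\|f_s\|_\infty\,\mathbb P_{t,x}(f_s(Y_s)>H)^{1-1/q}\Big).$$
Because $K$ does not depend on $\ell$, we can fix $H$ and $\ell$ so that, for all large $b$,
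$$\|f_t\|_\infty\le(K+1)^{1/q}H+\tfrac12\|f_s\|_\infty .$$
Inside a window the norm grows by at most a factor $e^{M\ell}$. Iteration proves i).

Now assume iv) and v). We have just seen that $f_t$ is bounded. Take $\ell=1$. Since $c=\theta$ is arbitrarily small, Lemma (1.10) gives $\mathbb E_{t,x}[R]=o(1)$. Also $Z_t/Z_s=1-o(1)$. By (1.4) and Lemma (1.11), $f_t(x)$ is within $o(1)$ of a convex combination of the ratios $p_s(V)/\mu_s(V)$ over ground wells, and these tend to 1.

Finally, if $V$ is the only ground well, then $\mu_t(V)\to1$. So iv) makes $f_t$ bounded, which forces $p_t(V)\to1$. Q.E.D.

To prove Theorem (0.6), it remains in each setting to verify the three assumptions and to show that i) implies ii).

## 2. The Finite Case

Here the wells are points, so (1.7) holds with $\tau=0$. By (1.2),
$$Q_{t,s}(x,y)\le\frac{\mu_0(y)}{\mu_0(x)}e^{M\ell-b(U(y)-U(x))},$$
which gives (1.6). By (1.4), $\min f_t\ge\mu_0(U=0)\min f_1$ for $t\ge1$, so i) implies ii).

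To check (1.8) we compute $\Lambda$. For a level $u>0$, let $\mathcal F_u$ consist of the functions $\phi$ such that

- $\phi=0$ on $\{U<u\}$,
- $\sum_{U(x)=u}\phi(x)^2\mu_0(x)=1$,
- $\phi(x)=\phi(y)$ whenever $\alpha(x,y)>0$ and $U(x)\vee U(y)<u+d$.

Define
$$\kappa=\inf_{u>0}\ \inf_{\phi\in\mathcal F_u}\ \frac1{2u}\sum_{U(x)\vee U(y)=u+d}\alpha(x,y)(\phi(x)-\phi(y))^2 .\tag{2.1}$$

**(2.2) Lemma.** *The infimum is attained, $0<\kappa<\infty$, and $\Lambda(\beta)\sim\kappa e^{-d\beta}$. Any minimizer in (2.1) serves as $\psi$ in (1.8).*

*Proof.* Let $x$ have depth $d$, and put $u=U(x)$. The points reached from $x$ by steps with $U\vee U<u+d$ at their two ends, together with $x$, all have $U\ge u$. So a multiple of their indicator lies in $\mathcal F_u$, and $\kappa<\infty$. Recall that
$$D_\beta(\phi,\phi)=\tfrac12\sum_{x,y}\alpha(x,y)e^{-\beta(U(x)\vee U(y))}(\phi(x)-\phi(y))^2 .$$
Using elements of the $\mathcal F_u$ as test functions, we get $\limsup e^{d\beta}\Lambda(\beta)\le\kappa$.

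Next take a sequence of $\beta$'s which realizes the lower limit and along which a single $j$ attains (0.5). Let $\phi_\beta\ge0$ be principal eigenfunctions with $\int\phi_\beta^2d\nu_\beta=e^{-u_j\beta}$. They are bounded on $\{U=u_j\}$. If they are bounded on $\{U<u_l\}$ for some $l>j$, then Lemma (1.1) ii) shows that $\int_{\{U\ge u_l\}}\phi_\beta^2d\nu_\beta=O(e^{-u_l\beta})$, so they are bounded on $\{U=u_l\}$. By induction they are bounded everywhere.

Since $D_\beta(\phi_\beta,\phi_\beta)=O(e^{-(u_j+d)\beta})$, any limit point $\phi$ lies in $\mathcal F_{u_j}$. Its value in (2.1) is at most $\liminf e^{d\beta}\Lambda(\beta)$. This proves the asymptotics and shows that $\phi$ is a minimizer.

If $\kappa$ were 0, then $\phi$ would be constant along every path in $\{U\le u_j+d\}$. But every point of level $u_j$ is joined by such a path to $\{U<u_j\}$, where $\phi=0$. The last assertion follows from the formula for $D_\beta$. Q.E.D.

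This completes the proof of Theorem (0.6) for finite sets, and makes it explicit.

**(2.3) Theorem.** *On a finite set, a schedule has bounded density if and only if there are $\theta<1$ and $c<\infty$ such that*
$$\beta(t)-\beta(s)\le c+\theta\kappa\int_s^te^{-d\beta(r)}dr,\qquad0\le s\le t .$$
*In particular, if $d>0$, the schedule $d^{-1}\log(1+ct)$ has bounded density if and only if $c<d\kappa$.*

## 3. Compact Manifolds

We now take $L_\beta$ from (0.2), with $n=\dim\mathbf E$ and $d>0$. Nothing is assumed about the critical set of $U$, so no Eyring–Kramers formula is available.

**(3.1) Lemma.** *The wells are disjoint and finite in number, and at least one is a trap. Choose a lowest point $x_V$ in each well. There is $d'\in(0,d)$ such that every $x$ is joined to some $x_V$ by a path in $\{U<U(x)+d'\}$. For each $\varepsilon>0$, every $x$ is joined to a zero of $U$ by a path in $\{U<U(x)+d+\varepsilon\}$.*

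*Proof.* Define $h$-wells as wells, with $h$ in place of $d$, and call their lowest points bottoms. If two $h$-wells meet, one contains the other, so they have the same level and coincide. Each contains a ball of radius $h/\|\nabla U\|_\infty$, so there are finitely many.

The bottoms of $h$-wells are exactly the zeros of $U$ and the points of depth at least $h$. Two bottoms of one $(d/2)$-well of positive level have the same depth. Hence only finitely many depths are at least $d/2$, and the depth $d$ is attained.

Choose $d'\in(d/2,d)$ so that no depth lies in $[d',d)$, and so that every bottom of each well $V$ is joined to $x_V$ in $\{U<u(V)+d'\}$. The latter is possible because these bottoms lie in finitely many $(d/2)$-wells. Given $x$ and $h$, a minimizer of $U$ on the component of $\{U<U(x)+h\}$ containing $x$ is a bottom of an $h$-well. Apply this with $h=d'$ and with $h=d+\varepsilon$. Q.E.D.

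Set $\sigma=(d-d')/5$ and $\tau(b)=e^{(d-2\sigma)b}$. Choose $\eta_0\in(0,\sigma/2]$ so that every $u(V)+\eta_0$ is a regular value. For each well choose $\chi_V\in C_c^\infty(V;[0,1])$ equal to 1 on $V^{d-\sigma}$. The next lemma is the path argument of [11, 10].

**(3.2) Lemma.** *There is a constant $C$ such that:*

i) $\int\phi^2d\nu_\beta\le Ce^{d'\beta}D_\beta(\phi,\phi)$ *if $\phi$ vanishes on $\bigcup_VV^{\eta_0}$;*

ii) $\int_{V^\sigma}(\phi-\bar\phi)^2d\nu_\beta\le Ce^{d'\beta}\int\chi_V^2|\nabla\phi|^2d\nu_\beta$, *where $\bar\phi$ is the $\mu_0$-mean of $\phi$ on a fixed small ball about $x_V$.*

*Moreover,* iii) $\lambda_j(\beta)=e^{-(d+o(1))\beta}$ *for each $j$.*

*Proof.* Suppose that $x$ is joined to $y$ in $\{U<U(x)+h\}$. Choose a smooth connected domain $O$ around the path, and a ball $B_x\subset O$ about $x$, so that $\sup_OU\le\inf_{B_x}U+h$. Let $\bar\phi$ be the mean on a small ball about $y$. The unweighted Poincaré inequality on $O$ gives
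$$\int_{B_x}(\phi-\bar\phi)^2d\nu_\beta\le Ce^{h\beta}\int_O|\nabla\phi|^2d\nu_\beta .$$
Lemma (3.1) and a finite covering now give i), ii) and the lower bound in iii). For ii), note that when $x\in V^\sigma$ the domain $O$ lies in $V^{d-\sigma}$ and the path ends at $x_V$.

For the upper bound in iii), test with a function which is supported in a trap $V$ of level $u_j$ and equals 1 on $V^{d-\varepsilon}$. Q.E.D.

We shall use the standard local maximum estimate [13, Chap. VI]: a non-negative subsolution of a uniformly parabolic equation with bounded coefficients is bounded, at the top center of a cylinder, by a constant times its mean over the cylinder. After rescaling by $b$, the drift of $L_r$ is bounded. So on a window with $\ell\le b$, a non-negative subsolution of $\partial_rv=L_rv$ satisfies
$$v(t,x)\le Cb^ne^{(b+\ell)U(x)}\sup_{t-b^{-2}\le r\le t}\int_{B(x,1/b)}v(r)\,d\nu_r .\tag{3.3}$$

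**(3.4) Lemma.** *Allow $\ell$ to depend on $b$, with $\ell=o(b)$. Then:*

i) $Q_{t,s}(x,\{U>U(x)+\eta\})\le e^{-\eta b+o(b)}$ *for each $\eta>0$;*

ii) $\|Q_{t,s}(x,\cdot)-Q_{t,s}(y,\cdot)\|_{\rm var}\le e^{-\sigma b/5}$ *if $x,y\in V^{\eta_0}$, $t-s\ge\tau/2$ and $b$ is large.*

*Moreover, (1.6) and (1.7) hold.*

*Proof.* For i), apply (3.3) and (1.2) to $v(r)=Q_{r,s}1_{\{U>U(x)+\eta\}}$. Near $x$ this function vanishes initially, so it may be extended by 0 to $r<s$. In particular (1.6) holds.

For ii), let $0\le\phi\le1$ be smooth, and put $v(r)=Q_{r,s}\phi$, $\chi=\chi_V$ and $u=u(V)$. For any constant $c\in[0,1]$, integration by parts gives
$$\frac d{dr}\int\chi^2(v-c)^2d\nu_r\le-\int\chi^2|\nabla v|^2d\nu_r+Ce^{-(u+d-\sigma)b}.\tag{3.5}$$
Let $c(r)$ be the mean of $v(r)$ with respect to $\chi^2\nu_r$, and put $W(r)=\int\chi^2(v-c(r))^2d\nu_r$. As $c(r)$ minimizes this integral, $W'$ obeys the same bound. By Lemma (3.2) ii), with $\rho=e^{-d'b-o(b)}$,
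$$W'\le-\rho\big(W-e^{-(u+\sigma)b}\big)+Ce^{-(u+d-\sigma)b}.$$
Since $\rho\tau=e^{3\sigma b-o(b)}$, it follows that $W(t_1)\le e^{-(u+\sigma)b+o(b)}$ at $t_1=t-b^{-2}$. Use (3.5) on $[t_1,t]$ with $c=c(t_1)$, and apply (3.3) to $(v-c)^2$. The result is
$$|v(t,x)-c(t_1)|^2\le e^{-\sigma b/2+o(b)},\qquad x\in V^{\eta_0},$$
which proves ii).

Now let $\ell$ be fixed and $\tau/2\le t-s\le\tau$. Differentiating $c(r)$ and moving $L_r$ onto $\chi^2$, we find
$$|c'(r)|\le e^{-(d-\sigma)b+o(b)}+o(1)\beta'(r),$$
because $U$ concentrates at $u$ under $\chi^2\nu_r$. Thus $c(t_1)=c(s)+o(1)=\int\phi\,d\mu_b^V+o(1)$. So $Q_{t,s}(x,\cdot)$ is within $o(1)$ of $\mu_b^V$ for $x\in V^{\eta_0}$.

Finally, let $v(r,x)$ be the $\mathbb P_{r,x}$-probability of avoiding $\bigcup_VV^{\eta_0}$ down to time $t-\tau/2$. By Lemma (3.2) i), $\int v^2d\nu_r$ decays at rate at least $e^{-d'b-o(b)}$. By (3.3) applied to $v^2$, we get $\sup_xv(t,x)=o(1)$. The strong Markov property and Lemma (3.2) iii) complete the proof of (1.7). Q.E.D.

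Although we have no formula for $\Lambda$, we can show that a principal eigenfunction carries its mass near height $u_j$ and its energy near height $u_j+d$.

**(3.6) Lemma.** *Uniformly for $h$ in compact sets, $\Lambda(b+h)\sim e^{-dh}\Lambda(b)$. Moreover, (1.8) holds.*

*Proof.* Let $j$ attain (0.5) at $b$, and write $u=u_j$ and $\lambda=\lambda_j(b)$. Norms are in $L^2(\nu_b)$. Let $\phi\ge0$ be a principal eigenfunction, extended by 0, with $\|\phi\|^2=e^{-ub}$.

Apply the usual interior and boundary estimates [6] on balls of radius $1/b$; the boundary $\{U=a_j\}$ is smooth. Up to powers of $b$, they bound $\phi(x)$ by the local $L^2(\mu_0)$ norm of $\phi$, and $\nabla\phi(x)$ by those of $\nabla\phi$ and $\lambda\phi$. With Lemma (3.2) iii), this gives
$$\phi(x)^2\le e^{b(U(x)-u)+o(b)},\qquad|\nabla\phi(x)|^2\le e^{b(U(x)-u-d)+o(b)}.\tag{3.7}$$

We first locate the mass. Fix a small $\eta>0$, and let $A$ be the complement of $\bigcup_VV^\eta$. We have $\phi\le e^{\lambda\tau}e^{\tau L_b}\phi$. By Jensen's inequality, reversibility, and (1.7) for constant $\beta$,
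$$\int_A\phi^2d\nu_b\le e^{2\lambda\tau}\int\phi^2\,e^{\tau L_b}1_A\,d\nu_b=o(\|\phi\|^2).$$
If $j<k$, apply Lemma (1.1) ii) with $l=j+1$. The square of the norm on its right side is at most
$$\int_A\phi^2d\nu_b+H^2e^{-u_{j+1}b},$$
and by (3.7) this is $o(\|\phi\|^2)$. Since $\phi$ vanishes on $V^\eta$ for wells of lower level, all but a fraction $o(1)$ of $\phi^2\nu_b$ lies in $\{u\le U\le u+\eta\}$. This holds for every small $\eta$.

Next we show that $S=\{U\le u+d-\eta\}$ carries little energy. Cover $S$ by $O(b^n)$ balls of radius $1/b$ centered in $S$. By (3.7), the compact set $I=\phi(S)$ has Lebesgue measure $|I|\le e^{-\eta b/2+o(b)}$. Test the eigenvalue equation with $F(\phi)$, where $F(y)=|I\cap[0,y]|\le y\wedge|I|$. We get
$$\int_S|\nabla\phi|^2d\nu_b\le\lambda\int\phi F(\phi)\,d\nu_b\le\lambda\|\phi\|\Big(\int_{\{U<u\}}\phi^2d\nu_b+|I|^2e^{-ub}\Big)^{1/2}=o(\lambda\|\phi\|^2).$$

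To remove the high ground, take a smooth $\zeta:\mathbb R\to[0,1]$ equal to 1 below $u+d+\eta$ and to 0 above $u+d+2\eta$. Put
$$\psi=\zeta(U)\,(\phi\wedge e^{\eta b/4}).$$
Then $\psi\le\phi$, with equality on $\{U\le u+\eta/4\}$ by (3.7). The term involving $\nabla\zeta(U)$ has energy $O(e^{-(u+d+\eta/2)b})=o(\lambda\|\phi\|^2)$. The remaining energy of $\psi$, apart from the negligible part in $S$, lies where $|U-u-d|\le2\eta$. Hence, for $|h|\le\ell$,
$$\int\psi^2d\nu_{b+h}=(1+o(1))e^{-uh}\|\phi\|^2,\qquad D_{b+h}(\psi,\psi)\le(e^{2\eta\ell}+o(1))e^{-(u+d)h}\lambda\|\phi\|^2 .$$

Let $\eta\to0$ slowly with $b$. The Rayleigh quotient of $\psi$ at $b+h$ is then at most $(1+o(1))e^{-dh}u\Lambda(b)$. In particular $\Lambda(b+h)\le(1+o(1))e^{-dh}\Lambda(b)$. Exchanging $b$ and $b+h$ gives the reverse inequality, and both assertions follow. Q.E.D.

It remains to show that an upper bound on $f_t$ forces a lower bound. The graded thresholds in the last step are suggested by lower bounds for products of balanced stochastic matrices [18].

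**(3.8) Lemma.** *If $\mu_\beta(V)\ge c_0>0$ for all $\beta$ and all ground wells, and $f_t\le K$ for $t\ge1$, then $\inf_{t\ge1}\min f_t>0$.*

*Proof.* Put $m_t=\min f_t$. By (1.4), $m_t\ge m_1Z_t=e^{-o(\beta(t))}$.

*Step 1.* Let $\chi=\chi_V$ for some trap $V$. From $\frac d{dr}\int\chi\,dp_r=\int L_r\chi\,dp_r$ and $m_r\le f_r\le K$, we get
$$\Big|\frac d{dr}\log\int\chi\,dp_r\Big|\le e^{-(d-\sigma+o(1))\beta(r)} .$$
Given a large $t$, define $s$ by $s+\tau(\beta(s))=t$, and put $b=\beta(s)$ and $\ell=\beta(t)-b$. Then $\int\chi\,dp_s\le2\int\chi\,dp_t$. Since $U-\langle U\rangle_r\ge u_1/2$ on $V$,
$$m_s\int\chi\,d\mu_s\le2K\int\chi\,d\mu_t\le2Ke^{-u_1\ell/2}\int\chi\,d\mu_s .$$
Thus $\ell\le(2/u_1)\log(2K/m_s)=o(b)$, and Lemma (3.4) applies to $[s,t]$.

*Step 2.* Fix $\eta\le\eta_0$ so small that $6\eta(g+1)\le u_1/8$ and that $\{U\le\eta\}$ is the union of the sets $G_i=V_i^\eta$, $i\le g$. Let $x,y\in G_i$. By Lemma (3.4) i) and Markov's inequality, $\mathbb P_{t,y}(R>3\eta\ell)\le e^{-\eta b+o(b)}$. Hence (1.4) and Lemma (3.4) ii) give, for some fixed $\delta>0$,
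$$f_t(y)\le e^{3\eta\ell}f_t(x)+e^{-\delta b}.$$
Since $m_t\ge e^{-o(b)}$, it follows that for large $t$,
$$\max_{G_i}f_t\le2(2K/m_s)^{6\eta/u_1}\min_{G_i}f_t .\tag{3.9}$$

*Step 3.* Fix $t_0$ so large that, for $t\ge t_0$, (3.9) holds with $s\ge1$ and
$$\langle U\rangle_t\le\eta,\qquad p_t(U\le\eta)>\tfrac12,\qquad\mu_t(G_i)\ge c_0/2 .$$
One further requirement on $t_0$ appears below. Take $\varepsilon>0$ small, and in particular smaller than $\min_{1\le t\le t_0}m_t$ and every $p_{t_0}(G_i)$. For non-empty $A\subset\{1,\dots,g\}$ write $G_A=\bigcup_{i\in A}G_i$.

Suppose that there is a first time $T>t_0$ at which either $m_T=\varepsilon^{g+1}$, or $p_T(G_A)=\frac12\varepsilon^{g-|A|}$ for some $A$. On $[t_0,T]$ the factor in (3.9) is at most $\varepsilon^{-1/4}$. So on each $G_i$,
$$f_t\ge\varepsilon^{1/4}p_t(G_i)\ge\varepsilon^g .$$
On $\{U>\eta\}$, (1.3) shows that $\partial_tf_t\ge L_tf_t$. The minimum principle gives $m_T\ge\varepsilon^g$, which rules out the first alternative.

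In the second alternative, $l\equiv g-|A|\ge1$. Let $S$ be the last time before $T$ at which $p_S(G_A)=\varepsilon^l$. On $[S,T]$, for $i\notin A$,
$$p_t(G_i)=p_t(G_{A\cup\{i\}})-p_t(G_A)\ge\tfrac14\varepsilon^{l-1}.$$
Put $a=\varepsilon^{l-1/2}$ and $G'=\bigcup_{i\notin A}G_i$. By (3.9), throughout $[S,T]$ we have $f_t\le a/2$ on $G_A$ and $f_t\ge2a$ on $G'$.

Choose a smooth concave $\Phi$ with $\Phi(y)=y$ on $[0,a/2]$ and $\Phi=a$ on $[2a,\infty)$. By (1.3),
$$\frac d{dt}\int\Phi(f_t)\,d\mu_t\ge\beta'\int\big(f_t\Phi'(f_t)-\Phi(f_t)\big)(U-\langle U\rangle_t)\,d\mu_t\ge a\frac d{dt}\mu_t(G')-M\beta'\mu_t(U>\eta).$$
Also $\int\Phi(f_t)\,d\mu_t$ differs from $p_t(G_A)+a\mu_t(G')$ by at most $\mu_t(U>\eta)$. Therefore
$$\tfrac12p_S(G_A)=p_S(G_A)-p_T(G_A)\le Ce^{-\eta\beta(S)/2},$$
with $C$ independent of $\varepsilon$ and $t_0$. But $p_S(G_A)\ge c_0m_S/2\ge e^{-o(\beta(S))}$. This is a contradiction if $t_0$ was chosen large enough. Hence $m_t>\varepsilon^{g+1}$ for all $t\ge1$. Q.E.D.

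Theorem (0.6) is now proved in both settings. In a common situation the criterion involves only the spectral gap.

**(3.10) Theorem.** *Suppose that there is one ground well and that all traps have the same level $u$. Then Theorem (0.6) holds with $\Lambda$ replaced by $\gamma/u$.*

*If, in addition, $U$ is a Morse function, then $\gamma(\beta)\sim\kappa_0\beta e^{-d\beta}$ for some $\kappa_0>0$. In that case:*

i) *a schedule equal to $d^{-1}\log(ct\log t)$ for large $t$ has bounded density if and only if $c<\kappa_0/u$;*

ii) *for the schedule $d^{-1}\log(1+ct)$, $f_t\to1$ uniformly for every $c>0$.*

*Proof.* Let $V$ be the ground well, and choose $a_1$ so small that $\{U\le2a_1\}\subset V^\sigma$. We show that $\lambda_1\sim\gamma$. We already know that $\lambda_1\ge(1-o(1))\gamma$.

Conversely, let $\phi$ be an eigenfunction for $\gamma$, of norm 1 in $L^2(\mu_\beta)$. Lemma (3.2) shows that $\int_{V^\sigma}(\phi-\bar\phi)^2d\mu_\beta\to0$. Since $\int\phi\,d\mu_\beta=0$ and $\mu_\beta(V^\sigma)\to1$, we get $\bar\phi\to0$. As in (3.7), $H\equiv\max_{\{U\le a_1\}}|\phi|$ satisfies $H^2\le e^{(a_1+o(1))\beta}$. Hence
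$$\int(|\phi|\wedge H)^2d\mu_\beta\le\int_{V^\sigma}\phi^2d\mu_\beta+H^2\mu_\beta(U>2a_1)\to0 .$$
Testing (0.4) with $(|\phi|-H)^+$ gives $\lambda_1\le(1+o(1))\gamma$.

For a Morse function on a compact manifold, every non-zero exponentially small eigenvalue of $-L_\beta$ is asymptotic to $\kappa_0\beta e^{-h\beta}$ for some $\kappa_0,h>0$ (see [9], and [14, Theorem 2.8] for the general case). For the gap, $h=d$ by Lemma (3.2) iii). The limit $\theta_\infty$ in Corollary (0.8) is then $cu/\kappa_0$ in case i) and 0 in case ii). Q.E.D.

In the generic case the trap has a single lowest point $x$ and is left through a single saddle $z$. If $-\varsigma$ is the negative eigenvalue of the Hessian at $z$, then [9]
$$\kappa_0=\frac{\varsigma}{2\pi}\left(\frac{\det{\rm Hess}\,U(x)}{|\det{\rm Hess}\,U(z)|}\right)^{1/2}.$$
For the schedules in i) with $c<\kappa_0/u$, the probability of every event is within a constant factor of its Gibbs probability, at all times $t\ge1$.

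**(3.11) Remark.** Some hypothesis on the ground wells is needed in Theorem (0.6) a). Suppose that $U$ has two zeros, one non-degenerate and one degenerate, separated by a barrier of height $m>d$. Take $\beta(t)=\log(1+t)/h$ with $d<h<m$, so that iii) holds. Let $\chi$ be a cutoff around the non-degenerate zero which vanishes near the other zero and whose gradient is supported in $\{U\ge m-\varepsilon\}$, where $m-\varepsilon>h$. If $f_t$ were bounded, the computation in Step 1 of Lemma (3.8) would show that $\log\int\chi\,dp_t$ has an integrable derivative. This is impossible, because $\int\chi\,d\mu_t\to0$.
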